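\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Ls}{\mathcal{L}^s}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ud}{u_{\mathrm d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{\emph{Step #1.}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Maximum principles for the sparse optimal control\\ of fractional diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask by what factor the optimal state can exceed the desired state, in the maximum norm, in the sparse optimal control of spectral fractional diffusion. Control and observation act on the whole domain. For $s\in(0,1)$ the factor is at most $3000/(1-s)$ for every convex control cost $\int_\Omega\Phi(z)$ with $\Phi\ge\Phi(0)=0$, control constraints included. This bound does not depend on the dimension, the domain or the coefficients. For the Dirichlet Laplacian on any bounded Lipschitz domain of $\R^n$ and $s\in(0,1]$, the worst factor is $\min\{\sqrt n,(1-s)^{-1}\}$, up to absolute constants. Finally, for $s\in(0,1)$ and $\Phi$ finite near zero, we find all costs that cause no overshoot, whatever their weight. They are the sums of a quadratic term and a possibly asymmetric $L^1$ term, and the quadratic term must be absent if $s>1/2$.
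\end{abstract}

\noindent\textbf{Key words.} sparse controls, fractional diffusion, maximum principle, convex control cost, dimension--free estimates.

\noindent\textbf{AMS subject classifications.} 35B45, 35B50, 35R11, 47D07, 49K20.

\section{Introduction}
This work concerns the size of the optimal state in a tracking problem governed by fractional diffusion. To fix the setting, let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain, and let
\[
 \calL w=-\operatorname{div}(A\nabla w)+cw
\]
with homogeneous Dirichlet conditions. Here $0\le c\in L^\infty(\Omega)$, and $A$ is measurable, bounded, symmetric and uniformly positive definite. By a \emph{cost} we mean a convex, lower semicontinuous function $\Phi:\R\to[0,\infty]$ with $\Phi(0)=0$. Given $s\in(0,1]$ and a desired state $\ud$, the problem is
\begin{equation}\label{eq:problem}
 \text{minimize}\quad \frac12\|u-\ud\|_{L^2(\Omega)}^2+\int_\Omega\Phi(z)\dd x
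 \quad\text{subject to}\quad \Ls u=z\ \text{ in }\Omega .
\end{equation}
The main example is the sparse control problem of Ot\'arola and Salgado \cite{OS}, in which
\begin{equation}\label{eq:OS}
 \Phi(z)=\frac\sigma2z^2+\nu|z|\ \text{ if } \mathsf a\le z\le\mathsf b,
 \qquad \Phi(z)=\infty\ \text{ otherwise},
\end{equation}
with $\sigma,\nu>0$ and $\mathsf a<0<\mathsf b$. We ask \emph{how far the optimal state $\bar u$ can overshoot the desired one}. Accordingly, let $\kappa=\kappa(\calL,s)\in[1,\infty]$ be the least constant such that
\begin{equation}\label{eq:kappa}
 \|\bar u\|_{L^\infty(\Omega)}\le\kappa\,\|\ud\|_{L^\infty(\Omega)}
 \quad\text{for every cost $\Phi$ and every }\ud\in L^\infty(\Omega).
\end{equation}

Two observations motivate the question.
\begin{itemize}
\item The tracking term hardly notices a narrow peak of the state, and the $L^1$ term favors concentrated controls, which create such peaks. The bounds on $\bar u$ that come from the control constraints, or from bootstrapping, deteriorate as the constraints are relaxed and $\sigma\downarrow0$.
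\item The state equation has a maximum principle, but the optimality system is not cooperative. Eliminating the state gives a semilinear equation of order $4s$ with an arbitrary monotone nonlinearity. It is thus not evident that $\kappa$ is finite.
\end{itemize}

Costs of the form \eqref{eq:OS} were analyzed for elliptic equations by Stadler \cite{Stadler}. For fractional diffusion, \cite{OS} provides optimality conditions, Sobolev regularity and error estimates. Later work treats adaptivity \cite{O19} and semilinear equations with the integral fractional Laplacian \cite{BFOQ}. The closest result to ours is due to Pieper and Vexler \cite{PV}: for the Poisson equation with measure valued controls, that is, for $s=1$ and $\Phi=\nu|\cdot|$, there is no overshoot. See \cite{CK} for semilinear equations. That argument needs the control to be supported where the adjoint state is extremal, a property that is lost once $\sigma>0$ or a constraint is active. At the other extreme, the cost $\frac\sigma2z^2$ gives the linear formula $\bar u=(I+\sigma\calL^{2s})^{-1}\ud$, so there is no overshoot if $s\le1/2$. The same threshold governs the effect of truncation on fractional quadratic forms \cite{MN,INNT}. We know of no earlier estimate \eqref{eq:kappa} that is uniform over the costs \eqref{eq:OS}, even for $s=1$.

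We obtain three results.
\begin{itemize}
\item For every $\calL$ and $s\in(0,1)$ we have $\kappa\le3000/(1-s)$ (Theorem~\ref{th:free}). The order in $1-s$ is optimal, already for $n=1$ (Theorem~\ref{th:lower}). We have not optimized the numerical constant.
\item On every $\Omega$, and for every $s\in(0,1]$, the constant $\kappa(-\Delta,s)$ lies between two absolute multiples of $\min\{\sqrt n,(1-s)^{-1}\}$ (Theorems~\ref{th:sqrt} and~\ref{th:lower}). This includes the classical control of the Poisson equation.
\item Let $s\in(0,1)$ and let $\Phi$ be finite near $0$. All positive multiples of $\Phi$ are free of overshoot if and only if $\Phi(z)=\frac\sigma2z^2+\nu_+z^++\nu_-z^-$, with $\sigma=0$ when $s>1/2$ (Theorem~\ref{th:char}). For $s\le1/2$, the maximum principle therefore singles out the combination of $L^2$ and $L^1$ terms used in \cite{OS}. The control constraints destroy it for every $s\in(0,1)$.
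\end{itemize}

The upper bounds start from the Hamiltonian of the optimality system. This is the analogue of the auxiliary functions used for fourth order equations \cite{Dunninger}, and we handle it with a convexity inequality of C\'ordoba--C\'ordoba type \cite{CC}. The desired state produces an error proportional to the control, for which no uniform bound is available. The main new step is a convex correction of the Hamiltonian that removes this error. What remains is absorbed by the dissipation, either through a cubic lower bound in the spirit of Constantin and Vicol \cite{CV} or through a Poincar\'e inequality.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:free} proves the dimension--free bound. Section~\ref{sec:sharp} determines the dependence on $n$ and $s$, and section~\ref{sec:char} characterizes the costs without overshoot.

\section{Notation and preliminaries}\label{sec:pre}
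We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $z^\pm=\max\{\pm z,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants. The convex conjugate of $\Phi$ is denoted by $\Psi$; note that $\Psi\ge\Psi(0)=0$.

\subsection{Fractional powers and resolvents}
Powers of $\calL$ are defined spectrally, $\lambda_1>0$ is its first eigenvalue, and $\bS=\calL^{-s}$. We call an operator \emph{sub--Markovian} if it has a symmetric nonnegative kernel whose integral in each variable is at most one. The following facts are standard \cite{Davies,SSV}. For $t>0$, the operators
\[
 e^{-t\calL},\qquad R_t=t(t+\calL)^{-1},\qquad T_t=e^{-t\Ls},\qquad Y_t=t(t+\Ls)^{-1}
\]
are sub--Markovian. The operator $e^{-t\calL}$ is compact from $L^2(\Omega)$ to $L^\infty(\Omega)$, and its norm decays exponentially as $t\to\infty$. Consequently
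\begin{equation}\label{eq:S}
 \bS=\frac1{\Gamma(s)}\int_0^\infty e^{-t\calL}\,t^{s-1}\dd t
\end{equation}
is bounded on $L^\infty(\Omega)$, and it maps weak--$*$ convergent sequences to uniformly convergent ones. For $s<1$ we set
\[
 \dd\rho(t)=\frac{\sin\pi s}{\pi}\,t^{s-1}\dd t,\qquad B_N=\int_0^N(I-R_t)\dd\rho(t).
\]
By the spectral theorem, $B_Nw\to\Ls w$ in $L^2(\Omega)$ as $N\to\infty$, for every $w\in D(\Ls)$.

\subsection{A convexity inequality}
Let $s<1$, and let $U=(u,q)$ have components in $D(\Ls)\cap L^\infty(\Omega)$. Given a convex function $F:\R^2\to\R$ and a measurable selection $\xi(x)\in\partial F(U(x))$, we define
\[
 \dot F=\xi\cdot\Ls U,\qquad
 b_F(x,y)=F(U(y))-F(U(x))-\xi(x)\cdot(U(y)-U(x))\ge0 .
\]
We adjoin to $\Omega$ a point $\dagger$, set $U(\dagger)=0$, and introduce the probability measures
\[
 \pi_{t,x}=R_t(x,y)\dd y+(1-R_t1(x))\,\delta_\dagger .
\]

\begin{lemma}[convexity inequality]\label{le:convex}
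If $F(0)=0$, then, almost everywhere in $\Omega$,
\begin{align}
 (I-R_t)F(U)&=\xi\cdot(I-R_t)U-\int b_F(x,y)\dd\pi_{t,x}(y),\label{eq:bregman}\\
 T_{r_1}F(U)-T_{r_2}F(U)&\le\int_{r_1}^{r_2}T_r\dot F\dd r,\qquad 0\le r_1<r_2.\label{eq:sub}
\end{align}
\end{lemma}
\begin{proof}
Integrating the definition of $b_F$ gives \eqref{eq:bregman}. Drop its last term, integrate with respect to $\rho$ over $(0,N)$, and let $N\to\infty$. This yields $(F(U),\Ls\phi)\le(\dot F,\phi)$ for $0\le\phi\in D(\Ls)$. Take $\phi=T_r\phi_0$ with $0\le\phi_0\in L^2(\Omega)$ and integrate in $r$.
\end{proof}

\subsection{The optimal state}
Let $j(z)=\frac12\|\bS z-\ud\|_2^2+\int_\Omega\Phi(z)$ for $z,\ud\in L^2(\Omega)$. For costs such as $\nu|\cdot|$ the infimum of $j$ need not be attained. The optimal state is nevertheless always defined.

\begin{lemma}[optimal state]\label{le:state}
There are $\bar u\in L^2(\Omega)$, called the optimal state, and $\bar C\ge0$ such that $\bS z_k\to\bar u$ in $L^2(\Omega)$ and $\int_\Omega\Phi(z_k)\to\bar C$ along every minimizing sequence of $j$. Moreover,
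\begin{equation}\label{eq:VI}
 (\ud-\bar u,\bS z-\bar u)\le\int_\Omega\Phi(z)-\bar C\qquad\forall z\in L^2(\Omega),
\end{equation}
and the map $\ud\mapsto\bar u$ is nonexpansive in $L^2(\Omega)$.

Let $\Phi_\epsilon\ge\Phi$ be costs that have optimal controls $z_\epsilon$ and satisfy $\Phi_\epsilon(z)\le\Phi(z)+\epsilon(|z|+z^2)$ for $|z|\le1/\epsilon$. Then $\bS z_\epsilon\to\bar u$ in $L^2(\Omega)$ as $\epsilon\downarrow0$.
\end{lemma}
\begin{proof}
The first assertion follows from
\[
 j\Big(\frac{z+z'}2\Big)\le\frac{j(z)+j(z')}2-\frac18\|\bS(z-z')\|_2^2 .
\]
To obtain \eqref{eq:VI}, use the convexity of $\Phi$ in the inequality $j((1-\theta)z_k+\theta z)\ge\inf j$, and let first $k\to\infty$ and then $\theta\downarrow0$. Given two desired states, insert a minimizing sequence for each one in the inequality \eqref{eq:VI} of the other, and add. This proves nonexpansiveness. Finally, truncating $z$ at $\pm1/\epsilon$ does not increase $\Phi(z)$. Comparing $z_\epsilon$ with this truncation gives $\limsup j(z_\epsilon)\le j(z)$ for every $z$, so the $z_\epsilon$ are minimizing for $j$.
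\end{proof}

We call a cost \emph{regular} if it is strongly convex and $\{\Phi<\infty\}$ is bounded. By Lemma~\ref{le:state}, it suffices to prove \eqref{eq:kappa} for regular costs. For these, $\Psi\in C^1(\R)$ and there is a unique optimal control $z$. Let $u=\bS z$, and let $q=\bS(\ud-u)$ be the negative of the adjoint state. Optimality means that $q\in\partial\Phi(z)$ a.e., so that
\begin{equation}\label{eq:system}
 \Ls u=z=\Psi'(q),\qquad \Ls q=\ud-u .
\end{equation}
If $\ud$ is bounded, then so are $z$, $u$ and $q$.

\section{A dimension--free bound}\label{sec:free}
In this section $s\in(0,1)$, the cost is regular, and $m=\|\ud\|_\infty>0$. We first build the auxiliary function on which both of our upper bounds rest.

\subsection{The corrected Hamiltonian}\label{sub:W}
Let $Q=\|q\|_\infty$. We may assume that $Q>0$, since otherwise $z=0$ and $u=0$. After reflecting $\Phi$ and changing all signs if necessary, $Q=\esssup q$. Define $M\ge0$ by
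\[
 M^2=\esssup\big((u+m)^2+2\Psi(q)\big).
\]
Then $\|u\|_\infty\le M+m$, so only the case $M\ge20m$ needs attention. Divide $u$, $\ud$ and $m$ by $M$, and $q$ by $Q$. Replace $z$ by $Qz/M^2$, $\Psi$ by $M^{-2}\Psi(Q\,\cdot)$, and $\calL$ by $(Q/M)^{1/s}\calL$. This preserves \eqref{eq:system} and the ratio $\|u\|_\infty/m$. With
\[
 v=u+m,\qquad P=\tfrac12v^2+\Psi(q),
\]
we have thus arranged that
\begin{equation}\label{eq:normal}
 |q|\le1=\esssup q,\qquad \esssup P=\tfrac12,\qquad m\le\tfrac1{20},\qquad
 \frac{\|u\|_\infty}{\|\ud\|_\infty}\le1+\frac1m .
\end{equation}
The task is now to bound $m$ from below.

By \eqref{eq:normal}, $|v|\le1$ and $\Psi(1)\le1/2$. The convexity of $\Psi$ then gives
\begin{equation}\label{eq:Psi}
 0\le\Psi(q)\le qz\le|z|\ \text{ in }\Omega,\qquad
 \Psi(q)\le\tfrac25\ \text{ and }\ 0\le z\le\tfrac52\ \text{ where }0\le q\le\tfrac45 .
\end{equation}
We define
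\[
 G=(10q-4-4v)^+,\qquad W=P+mG .
\]
Both are convex functions of $(u,q)$. At the origin they take the values $0$ and $W_0=m^2/2$, respectively. In $\Omega$ we have $0\le G\le10$. We split $\Omega$ into
\[
 E_1=\{q\le0\},\qquad E_2=\{q>0,\ G=0\},\qquad E_3=\{G>0\}.
\]
Since $|v|\le1$, we have $q\le4/5$ on $E_2$ and $q>0$ on $E_3$. We use the subgradient $(v,z)$ for $P$ and $\mathbf 1_{E_3}(-4,10)$ for $G$. Then \eqref{eq:system} yields
\begin{equation}\label{eq:dotG}
 \dot P=z(\ud+m)\le2mz^+,\qquad \dot G\le\mathbf 1_{E_3}\big(10(m+|u|)-4z\big).
\end{equation}
Therefore
\begin{equation}\label{eq:dotW}
 \dot W\le0\ \text{ on }E_1,\qquad \dot W\le5m\ \text{ on }E_2,\qquad
 \dot W\le m\big(10(m+|u|)-2z\big)\ \text{ on }E_3 .
\end{equation}
In particular, $\dot W\le11m$ in $\Omega$, however large the control may be.

\subsection{The estimate}
Up to the desired state, $u$ is a fractional derivative of the bounded function $q$. The next lemma shows that this forces dissipation wherever $|u|$ is large. It is a dimension--free counterpart of the lower bounds in \cite{CV}.

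\begin{lemma}[cubic dissipation]\label{le:cubic}
Let $d=(|u|-m)^+$. Under \eqref{eq:normal},
\[
 D:=\frac12\int_0^\infty(u-R_tu)^2\dd\rho(t)\ge\frac{1-s}{12}\,d^3\qquad\text{a.e.\ in }\Omega.
\]
\end{lemma}
\begin{proof}
Since $R_t(I-R_r)=\frac trR_r(I-R_t)$, we have $\|R_t(I-R_r)q\|_\infty\le2\min\{1,t/r\}$. Let $\theta(t)=\rho((0,t))$. Integrating in $r$ gives $\|R_t\Ls q\|_\infty\le2\theta(t)/(1-s)$. By \eqref{eq:system}, $|R_tu|\le m+2\theta(t)/(1-s)$, and hence
\[
 D\ge\frac12\int_0^\infty\Big[\Big(d-\frac{2\theta}{1-s}\Big)^+\Big]^2\dd\theta=\frac{1-s}{12}\,d^3 .\qedhere
\]
\end{proof}

\begin{theorem}[dimension--free bound]\label{th:free}
Let $s\in(0,1)$. For every cost $\Phi$ and every $\ud\in L^\infty(\Omega)$, the optimal state of \eqref{eq:problem} satisfies
\[
 \|\bar u\|_\infty\le\frac{3000}{1-s}\,\|\ud\|_\infty .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:normal}, it suffices to rule out $m\le(1-s)/2880$. Assume this inequality, so that $D\ge240md^3$, and set $\ell=\frac12-m$.

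\step1 We show that $\dot W\le D$ on $\{W>\ell\}$. Note that $|v|\le m+|u|\le d+2m$. On $E_1$ the claim follows from \eqref{eq:dotW}. On $E_2$ we have $W=P$, so \eqref{eq:Psi} gives $v^2>\frac15-2m$. Thus $d\ge\frac25$ and $D\ge15m\ge\dot W$. On $E_3$,
\[
 2z\ge2\Psi(q)=2W-2mG-v^2\ge1-22m-|v|\ge1-24m-d,
\]
and consequently
\[
 \dot W-D\le m\,(11d-240d^3-1+44m).
\]
This is negative, because $11d-240d^3\le\frac{22}3\sqrt{11/720}<0.91$ for $d\ge0$, and $44m<0.02$.

\step2 Apply \eqref{eq:bregman} to $F=W-W_0$. Here $b_F(x,y)\ge\frac12(u(y)-u(x))^2$, so Jensen's inequality gives
\begin{equation}\label{eq:BN}
 B_NF\le\xi\cdot B_NU-\frac12\int_0^N(u-R_tu)^2\dd\rho(t).
\end{equation}
Let $\phi=(W-\ell)^+$. The function $F-\phi$ is at most $\ell-W_0>0$, with equality on $\{\phi>0\}$. Hence $(I-R_t)(F-\phi)\ge0$ on that set, and
\[
 (B_NF,\phi)\ge(B_N\phi,\phi)\ge\|\phi\|_2^2\int_0^N\frac{\lambda_1}{t+\lambda_1}\dd\rho(t).
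\]
We multiply \eqref{eq:BN} by $\phi$, integrate, and let $N\to\infty$. By Step 1,
\[
 \lambda_1^s\|\phi\|_2^2\le\int_\Omega(\dot W-D)\phi\le0 .
\]
Thus $P\le W\le\ell<\frac12$, which contradicts \eqref{eq:normal}.
\end{proof}

A standard nonlinear interpolation argument extends the bound to other exponents.

\begin{corollary}[$L^p$ bounds]\label{co:Lp}
For $2\le p<\infty$, every cost and every $\ud\in L^p(\Omega)$, we have $\|\bar u\|_p\le\kappa^{1-2/p}\|\ud\|_p$.
\end{corollary}
\begin{proof}
Compare $\ud$ with its truncation at $\pm\lambda$, $\lambda\ge0$. Nonexpansiveness and \eqref{eq:kappa} give
\[
 \|(|\bar u|-\kappa\lambda)^+\|_2^2\le\|(|\ud|-\lambda)^+\|_2^2 .
\]
If $p=2$, take $\lambda=0$. If $p>2$, multiply by $\lambda^{p-3}$ and integrate over $(0,\infty)$.
\end{proof}

\begin{remark}[sparsity]
For the cost \eqref{eq:OS}, the control vanishes where $|q|\le\nu$. Since $|q|\le(1+\kappa)\|\ud\|_\infty\bS1$, it vanishes on $\{(1+\kappa)\|\ud\|_\infty\bS1\le\nu\}$. This boundary layer does not depend on $\sigma$, $\mathsf a$ or $\mathsf b$.
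\end{remark}

\begin{remark}[discrete problems]
The proof of Theorem~\ref{th:free} applies without change to a self--adjoint positive definite operator on a finite weighted set whose resolvents $R_t$ are sub--Markovian. It thus gives a mesh--independent bound for $\calL_h^s$, where $\calL_h$ is a mass--lumped finite element operator whose stiffness matrix has nonpositive off--diagonal entries and nonnegative row sums, provided the objective is lumped as well. The scheme of \cite{OS} is not of this type.
\end{remark}

\section{Sharp dependence on the dimension and the order}\label{sec:sharp}
The bound of Theorem~\ref{th:free} degenerates as $s\uparrow1$. We now show that, for the Laplacian, the growth of $\kappa$ stops at $\sqrt n$, and that both bounds have the right order.

\subsection{The upper bound}
Let $A=I$ and $s\in[\frac12,1)$. Functions on $\Omega$ are extended by zero. On $\R^n$ we define $R^0_t=t(t-\Delta)^{-1}$, $H_r=e^{-r(-\Delta)^s}$, and
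\[
 \mathcal E(h)(x)=\int_0^\infty\!\!\int_{\R^n}R_t^0(x,y)\,(h(y)-h(x))^2\dd y\dd\rho(t).
\]
The heat kernel of $\calL$ is dominated by the Gauss kernel $g_t$. Hence $R_t\le R_t^0$ and $T_r\le H_r$ in the sense of kernels. For bounded $h$, the functions $T_rh(x)$ and $H_rh(x)$ are continuous in $(r,x)\in(0,\infty)\times\Omega$, and
\begin{equation}\label{eq:H}
 \|\partial_rH_rh\|_{L^\infty(\R^n)}\le\frac{\sqrt{2n}}r\,\|h\|_{L^\infty(\R^n)},\qquad
 H_r(h^2)-(H_rh)^2\le r\,H_r\mathcal E(h).
\end{equation}
For the first estimate, note that the kernel of $H_r$ is an average of $g_{r^{1/s}\theta}$ over a probability law in $\theta$ that does not depend on $r$. Moreover, by the Cauchy--Schwarz inequality,
\[
 \int_{\R^n}|t\,\partial_tg_t|=\int_{\R^n}\Big|\frac{|x|^2}{4t}-\frac n2\Big|\,g_t\le\sqrt{n/2}.
\]
The second estimate is the Poincar\'e inequality for infinitely divisible laws \cite{Chen}. It follows by integrating $\partial_\theta H_\theta\big((H_{r-\theta}h)^2\big)=H_\theta\mathcal E(H_{r-\theta}h)\le H_r\mathcal E(h)$, where we used translation invariance and Jensen's inequality.

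\begin{theorem}[bound uniform in $s$]\label{th:sqrt}
If $\calL=-\Delta+c$ and $s\in(0,1]$, then
\[
 \kappa(\calL,s)\lesssim\min\{\sqrt n,(1-s)^{-1}\}.
\]
\end{theorem}
\begin{proof}
\step1 We begin with some reductions. For a regular cost, $j$ converges uniformly on its effective domain as $s\uparrow1$, because $\calL^{-s}\to\calL^{-1}$ in norm. By Lemma~\ref{le:state} the optimal states converge. In view of Theorem~\ref{th:free}, it thus suffices to prove $\kappa\lesssim\sqrt n$ for $s\in[\frac12,1)$.

We work in the setting of section~\ref{sub:W}; a dilation of $\Omega$ restores $A=I$ after the normalization. Let $K\ge2$ be a large absolute constant and $\tau=K^2\sqrt n$. We assume that
\begin{equation}\label{eq:small}
 m\tau\le K^{-2}
\end{equation}
and derive a contradiction. By \eqref{eq:normal}, this proves the theorem.

\step2 We pass to the whole space. Define
\[
 V=(W-W_0)^+,\qquad h=\operatorname{sign}(v)\,(|v|-m)^+ .
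\]
As functions of $(u,q)$, both vanish at the origin. In $\Omega$ we have $|h|\le1$, $|h-u|\le2m$ and $V\le\frac12+10m$. For $V$ we use the subgradient of $W$ on $\{W>W_0\}$ and zero elsewhere. Then $\dot V\le11m$, and \eqref{eq:sub} gives
\begin{equation}\label{eq:V1}
 V\le T_rV+11mr .
\end{equation}

If $|v|>m$, then $W-W_0-\frac12h^2\ge m|v|-m^2>0$. Hence $V-\frac12h^2=(W-W_0-\frac12h^2)^+$. This is a nonnegative convex function of $(u,q)$, because $\frac12v^2-\frac12h^2$ is convex in $v$. The derivative of $\frac12h^2$ with respect to $u$ is $h$, which is nondecreasing and $1$--Lipschitz in $u$. It follows that
\[
 V\ge\tfrac12h^2,\qquad b_V(x,y)\ge\tfrac12(h(y)-h(x))^2 .
\]
For $x\in\Omega$, the mass of $\pi_{t,x}$ at $\dagger$ equals $\int_{\R^n}(R_t^0-R_t)(x,y)\dd y$. Therefore \eqref{eq:bregman} yields
\begin{align*}
 (I-R_t^0)V&\le\xi\cdot(I-R_t)U-\frac12\int R_t\,(h(y)-h(x))^2\dd y
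 -\frac12\int(R_t^0-R_t)\,\big(h(x)^2+h(y)^2\big)\dd y\\
 &\le\xi\cdot(I-R_t)U-\frac14\int R_t^0\,(h(y)-h(x))^2\dd y .
\end{align*}
The last bound also holds for $x\notin\Omega$, with $\xi=0$, since there $V(x)=h(x)=0$. We integrate it with respect to $\rho$ over $(0,N)$ and test with $H_r\phi_0$, where $0\le\phi_0\in C_c^\infty(\R^n)$. Letting $N\to\infty$ and integrating in $r$, we obtain
\begin{equation}\label{eq:V2}
 V+\frac14\int_0^{2\tau}H_r\mathcal E(h)\dd r\le H_{2\tau}V+22m\tau\qquad\text{a.e.}
\end{equation}

\step3 We show that the state is small on average. By \eqref{eq:normal}, there is a point $x_0\in\Omega$ with $V(x_0)>\frac12-m$ at which \eqref{eq:V2} holds, and at which \eqref{eq:V1} holds for all rational, hence all, $r>0$. From now on both semigroups are evaluated at $x_0$, and we write
\[
 \langle f\rangle=\frac1\tau\int_\tau^{2\tau}T_rf(x_0)\dd r .
\]
From \eqref{eq:small}, \eqref{eq:V1} and $V\le\frac12+10m$ we get
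\begin{equation}\label{eq:large}
 \langle V\rangle\ge\tfrac12-O(K^{-2}),\qquad 1-T_r1=O(K^{-2})\quad\text{for }r\le3\tau .
\end{equation}
In particular, $H_rh=T_rh+O(K^{-2})=T_ru+O(K^{-2})$ for $r\le3\tau$. If $r\in[\tau,2\tau]$, then \eqref{eq:system} gives
\[
 \frac1K\int_r^{r+K}T_\theta u\dd\theta
 =\frac1K\int_r^{r+K}T_\theta\ud\dd\theta+\frac{T_{r+K}q-T_rq}K=O(K^{-1}).
\]
By the first estimate in \eqref{eq:H}, $H_\theta h$ varies by at most $K\sqrt{2n}/\tau=\sqrt2/K$ on $[r,r+K]$. Thus $H_rh=O(K^{-1})$ for $r\in[\tau,2\tau]$. Next, \eqref{eq:V2} shows that $\int_\tau^{2\tau}H_r\mathcal E(h)\dd r=O(K^{-2})$. The second estimate in \eqref{eq:H} and $T_r\le H_r$ now give $\langle h^2\rangle=O(K^{-2})$. Hence
\begin{equation}\label{eq:usmall}
 \langle|u|\rangle+\langle v^2\rangle=O(K^{-1}).
\end{equation}

\step4 It remains to estimate $\Psi(q)$. The state equation gives $\langle z\rangle=(T_\tau u-T_{2\tau}u)/\tau=O(K^{-1})$. Applying \eqref{eq:sub} to $G$, and using \eqref{eq:dotG} and \eqref{eq:usmall}, we find
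\[
 4\langle\mathbf 1_{E_3}z\rangle\le10\big(m+\langle|u|\rangle\big)+10/\tau=O(K^{-1}).
\]
On $E_1\cup E_3$ we have $\Psi(q)\le|z|$ and $29\Psi(q)\le\frac{29}2$. On $E_2$, \eqref{eq:Psi} gives $30\Psi(q)+z\le\frac{29}2$. In all cases,
\[
 30\Psi(q)\le\tfrac{29}2+2\,\mathbf 1_{E_3}z-z .
\]
Therefore $\langle\Psi(q)\rangle\le\frac{29}{60}+O(K^{-1})$. With \eqref{eq:usmall} we conclude that $\langle V\rangle\le\langle W\rangle\le\frac{29}{60}+O(K^{-1})$. For large $K$ this contradicts \eqref{eq:large}.
\end{proof}

\subsection{Lower bounds}
Although $\calL$ is self--adjoint, it can have approximate eigenfunctions in $L^\infty(\Omega)$ with imaginary eigenvalues. These are almost resonant for the optimality system when $s$ is close to one.

\begin{theorem}[sharpness]\label{th:lower}
For every $\Omega\subset\R^n$ and $s\in(0,1]$,
\[
 \kappa(-\Delta,s)\gtrsim\min\{\sqrt n,(1-s)^{-1}\}.
\]
For every $s\in(0,1)$ there is an interval $(1,L)$ on which $\calL w=-(x^2w')'$ satisfies $\kappa(\calL,s)\gtrsim(1-s)^{-1}$. Both statements remain true if only the costs \eqref{eq:OS} are admitted in \eqref{eq:kappa}.
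\end{theorem}
\begin{proof}
\step1 Let $\nu\downarrow0$ and $\mathsf b=-\mathsf a=1/\nu$ in \eqref{eq:OS}. By Lemma~\ref{le:state}, it suffices to bound from below
\[
 \kappa_0=\sup_{\sigma>0}\|(I+\sigma\calL^{2s})^{-1}\|_{L^\infty\to L^\infty}\ge1 .
\]
This number does not change if $\calL$ is multiplied by a positive constant, or if complex valued functions are allowed. We claim that if $f\in D(\calL)$ and $\gamma>0$ satisfy $\|f\|_\infty=1$ and $\|\gamma\calL f-if\|_\infty\le\delta$, then
\begin{equation}\label{eq:res}
 \kappa_0\gtrsim(1-s+\delta)^{-1}.
\end{equation}

We may take $\gamma=1$. Duhamel's formula gives $\|e^{-t\calL}f-e^{-it}f\|_\infty\le\min\{2,\delta t\}$. For $s<1$ and $\operatorname{Re}\lambda\ge0$ we have $\lambda^s=|\Gamma(-s)|^{-1}\int_0^\infty(1-e^{-t\lambda})t^{-1-s}\dd t$. Hence $\eta=\Ls f-i^sf$ satisfies
\[
 \|\eta\|_\infty\le\frac{2^{1-s}\delta^s}{\Gamma(2-s)}\le3(1-s+\delta),
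\]
and this is also true for $s=1$. Let $X=(I+\calL^{2s})^{-1}$. The identity $\Ls X=(I-Y_1)X+Y_1(I-X)$ shows that $\Ls X$ has norm at most $4\kappa_0$ on $L^\infty(\Omega)$. Now \eqref{eq:res} follows from
\[
 f=(1+i^{2s})Xf+(\Ls X+i^sX)\eta,\qquad |1+i^{2s}|=2\cos\frac{\pi s}2\le\pi(1-s).
\]

\step2 Fix $\chi\in C_c^\infty(0,1)$ with $\max|\chi|=1$. For the Laplacian we may assume, after a translation and a dilation, that $\Omega$ contains the unit ball. Let $f=\chi(|x|^2)e^{-i\sqrt n|x|^2}$. On functions of $\varrho=|x|^2$ we have $\Delta=4\varrho\,\partial_\varrho^2+2n\,\partial_\varrho$, so $-\Delta f=2n^{3/2}if+O(n)$. Thus \eqref{eq:res} holds with $\delta=O(n^{-1/2})$.

For the second operator let $\epsilon=1-s$, $\log L=\epsilon^{-2}$ and $y=\log x$. Then $\calL=-\partial_y^2-\partial_y$, and $f=\chi(\epsilon^2y)e^{-i\epsilon y}$ satisfies $\epsilon^{-1}\calL f=if+O(\epsilon)$. Again \eqref{eq:res} gives the result.
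\end{proof}

\section{Costs that obey the maximum principle}\label{sec:char}
In this section $s\in(0,1)$. We say that $\Phi$ \emph{obeys the maximum principle for $\calL$} if, for every $\gamma>0$ and $\ud\in L^\infty(\Omega)$, the optimal state for the cost $\gamma\Phi$ satisfies $\|\bar u\|_\infty\le\|\ud\|_\infty$. All weights $\gamma$ are included because a very expensive control can keep the state small for trivial reasons.

\begin{theorem}[characterization]\label{th:char}
Let $s\in(0,1)$, and let $\Phi$ be a cost that is finite in a neighborhood of $0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Phi$ obeys the maximum principle for every $\Omega$ and $\calL$.
\item[(ii)] $\Phi$ obeys the maximum principle for $-\Delta$ on one bounded Lipschitz domain.
\item[(iii)] $\Phi(z)=\frac\sigma2z^2+\nu_+z^++\nu_-z^-$ for all $z\in\R$, where $\sigma,\nu_\pm\in[0,\infty)$, and $\sigma=0$ if $s>1/2$.
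\end{enumerate}
\end{theorem}

Clearly (i) implies (ii). We prove the other two implications in turn.

\subsection{Sufficiency}
This direction combines two known mechanisms: Kato's inequality for the $L^1$ term and the Markov property for the quadratic one.

\begin{proof}[Proof that (iii) implies (i)]
The class in (iii) is invariant under reflection and under multiplication by $\gamma>0$. It thus suffices to show that $\ud\le m$, with $m\ge0$, implies $\bar u\le m$. Given $z\in L^2(\Omega)$, set
\[
 u=\bS z,\qquad w=\min\{u,m\},\qquad z_t=t(I-Y_t)w .
\]
Then $\bS z_t=Y_tw\to w$ in $L^2(\Omega)$ as $t\to\infty$, and $t(I-Y_t)u=Y_tz$. We have $z_t\ge0$ where $u\ge m$, and $z_t\ge Y_tz$ elsewhere. Hence $z_t^-\le(Y_tz)^-$. In addition,
\[
 \int_\Omega z_t=t(w,1-Y_t1)\le t(u,1-Y_t1)=\int_\Omega Y_tz .
\]
Together these give $\int_\Omega z_t^\pm\le\int_\Omega(Y_tz)^\pm\le\int_\Omega z^\pm$. If $s\le1/2$, then $\|\Ls\cdot\|_2^2$ is the Dirichlet form of the sub--Markovian semigroup $e^{-t\calL^{2s}}$, so $\|z_t\|_2\le\|\Ls w\|_2\le\|z\|_2$. Thus $\int_\Omega\Phi(z_t)\le\int_\Omega\Phi(z)$ in all cases, and
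\[
 \inf j\le\tfrac12\|w-\ud\|_2^2+\int_\Omega\Phi(z)\le j(z)-\tfrac12\|(u-m)^+\|_2^2 .
\]
Applying this along a minimizing sequence, we obtain $\bar u\le m$.
\end{proof}

\subsection{Necessity}
Let $\calL=-\Delta$, with Dirichlet heat kernel $p_t$. For $\alpha\in(0,2)\setminus\{1\}$ we set
\[
 k_\alpha(x,y)=\frac1{|\Gamma(-\alpha)|}\int_0^\infty p_t(x,y)\,t^{-1-\alpha}\dd t .
\]
This kernel is continuous off the diagonal and bounded by a multiple of $|x-y|^{-n-2\alpha}$. For $x\in\Omega$ it is comparable to that function as $y\to x$. In particular, $k_\alpha(x,\cdot)$ is not integrable near $x$. If $q\in L^\infty(\Omega)$ is smooth in an open set $N\subset\Omega$, we define
\[
 Bq(x)=\frac1{|\Gamma(-s)|}\int_0^\infty\big(q(x)-e^{-t\calL}q(x)\big)\,t^{-1-s}\dd t,\qquad x\in N .
\]
The function $Bq$ is continuous in $N$, and it agrees there with $\Ls q$ if $q\in D(\calL)$. If $q=0$ in $N$, then $Bq(x)=-\int_\Omega k_s(x,y)q(y)\dd y$.

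The next lemma turns (ii) into a sign condition. The first part of its proof is the classical link between invariant convex sets and the decrease of the energy under projection \cite{Barthelemy,Brezis}.

\begin{lemma}[sign condition]\label{le:test}
Assume (ii). Let $z,q\in L^\infty(\Omega)$ satisfy $q\in\partial\Phi(z)$ a.e., and let $u=\bS z\ge-m$ for some $m>0$. Suppose that $\{u>m\}$ lies in a compact subset of an open set $N\subset\Omega$ in which $q$ is smooth. Then $\int_N(u-m)^+Bq\ge0$.
\end{lemma}
\begin{proof}
Let $w=\min\{u,m\}$ and $C=\int_\Omega\Phi(z)$. This is finite, because $\Phi(z)+\Psi(q)=zq$. Let $u_\gamma$ and $\gamma C_\gamma$ be the optimal state and the limiting control cost of Lemma~\ref{le:state}, for the cost $\gamma\Phi$ and the desired state $w$. By (ii), $u_\gamma\le m$, so $(w-u_\gamma,u-w)\ge0$. Then \eqref{eq:VI} gives
\[
 \gamma(C-C_\gamma)\ge(w-u_\gamma,u-u_\gamma)\ge\|w-u_\gamma\|_2^2 .
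\]
Hence $C_\gamma\le C$, and $u_\gamma\to w$ as $\gamma\downarrow0$. For $\tilde q\in C_c^\infty(\Omega)$, Young's inequality along a minimizing sequence shows that $C_\gamma\ge(u_\gamma,\Ls\tilde q)-\int_\Omega\Psi(\tilde q)$. In the limit,
\[
 \int_\Omega(u-m)^+B\tilde q\ge\int_\Omega\big(z\tilde q-\Psi(\tilde q)-\Phi(z)\big).
\]
Let $J$ be the smallest closed interval that contains $0$ and the essential range of $q$. Since $\Psi(q)\le zq$, the function $\Psi$ is finite, hence continuous, on $J$. By cutoff and mollification, we can let $\tilde q\to q$ a.e., with values in $J$, while $\tilde q=q$ in a fixed neighborhood of the closure of $\{u>m\}$. The right hand side then tends to zero, and the left hand side tends to $\int_N(u-m)^+Bq$.
\end{proof}

\begin{proof}[Proof that (ii) implies (iii)]
\step1 Let $q_i\in\partial\Phi(z_i)$ for $i=0,1,2$, and let $\theta\in[0,1]$. We claim that
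\begin{equation}\label{eq:chord}
 z_0=\theta z_1+(1-\theta)z_2>0\quad\Longrightarrow\quad q_*:=\theta q_1+(1-\theta)q_2\le q_0 .
\end{equation}
Suppose instead that $q_*>q_0$. The function $u_0=z_0\bS1$ is continuous on $\bar\Omega$, zero on $\partial\Omega$, and positive and smooth in $\Omega$. By \eqref{eq:S},
\[
 \Delta u_0=\frac{z_0}{\Gamma(s)}\int_0^\infty t^{s-1}\partial_t\big(e^{-t\calL}1\big)\dd t<0,
\]
because $e^{-t\calL}1(x)$ decreases from $1$ to $0$. The Hessian of a smooth function vanishes a.e.\ on each level set. Thus the compact set $Z\subset\Omega$ of maximum points of $u_0$ has measure zero.

Let $N$ be the open $\delta$--neighborhood of $Z$. Let $q^\infty$ equal $q_0$ in $N$ and $q_*$ in $\Omega\setminus N$. Then
\[
 Bq^\infty(x)=q_0\,B1(x)-(q_*-q_0)\int_{\Omega\setminus N}k_s(x,y)\dd y,\qquad x\in N .
\]
As $\delta\downarrow0$, the integral increases to infinity for each $x\in Z$, and does so uniformly on $Z$ by Dini's theorem. We can therefore fix $\delta$, and a compact neighborhood $Z'\subset N$ of $Z$, such that $Bq^\infty\le-1$ on $Z'$. Choose $m$ with $\sup_{\Omega\setminus Z'}u_0<m<\max u_0$.

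Take sets $E_k\subset\Omega\setminus N$ whose indicator functions converge weak--$*$ to $\theta\mathbf 1_{\Omega\setminus N}$. Let $(z^k,q^k)$ equal $(z_0,q_0)$ in $N$, $(z_1,q_1)$ in $E_k$, and $(z_2,q_2)$ elsewhere. Then $z^k\to z_0$ and $q^k\to q^\infty$ weak--$*$. It follows that $\bS z^k\to u_0$ uniformly. Likewise $Bq^k\to Bq^\infty$ uniformly on $Z'$, since $\{k_s(x,\cdot):x\in Z'\}$ is compact in $L^1(\Omega\setminus N)$. For large $k$ we thus have $\bS z^k\ge-m$, the set $\{\bS z^k>m\}$ has positive measure and lies in $Z'$, and $Bq^k<0$ on it. This contradicts Lemma~\ref{le:test} and proves \eqref{eq:chord}.

Property (ii) is invariant under reflection of $\Phi$. Hence the reverse inequality holds in \eqref{eq:chord} when $z_0<0$.

\step2 We now identify $\Phi$. Suppose that $\mathsf b=\sup\{z:\Phi(z)<\infty\}$ is finite; by assumption it is positive. Then $\partial\Phi$ takes arbitrarily large values $q_2$ at points $z_2\in(\mathsf b/2,\mathsf b]$. With $z_0=\mathsf b/2$ and $(z_1,q_1)=(0,0)$, \eqref{eq:chord} gives $q_2\le2q_0$, which is impossible. By reflection, $\Phi$ is finite on $\R$.

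Taking $z_1=z_2=z_0$ shows that $\Phi$ is differentiable away from $0$. By Step 1, the nondecreasing function $\Phi'$ is concave on $(0,\infty)$ and convex on $(-\infty,0)$. Hence the limits $\sigma_\pm=\lim_{z\to\pm\infty}\Phi'(z)/z$ exist in $[0,\infty)$. For $z_1<0<z_0<z_2$, concavity and \eqref{eq:chord} yield
\[
 \sigma_+\le\frac{\Phi'(z_2)-\Phi'(z_0)}{z_2-z_0}\le\frac{\Phi'(z_0)-\Phi'(z_1)}{z_0-z_1}.
\]
The right hand side tends to $\sigma_-$ as $z_1\to-\infty$. Thus all difference quotients of $\Phi'$ on $(0,\infty)$ lie in $[\sigma_+,\sigma_-]$. By reflection, those on $(-\infty,0)$ lie in $[\sigma_-,\sigma_+]$. They are therefore all equal to one number $\sigma\ge0$, and $\Phi(z)=\frac\sigma2z^2+\nu_+z^++\nu_-z^-$ with $\nu_\pm\ge0$.

\step3 It remains to exclude $\sigma>0$ when $s>1/2$. Let $0\le w_0\in C_c^\infty(\Omega)$ have a unique maximum point $x_0$. Set $w=(1-\chi)w_0$, where $\chi\in C_c^\infty(\Omega\setminus\{x_0\})$ and $0\le\chi\le1$. Since $1<2s<2$, we have $\Gamma(-2s)>0$ and
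\[
 \lambda^{2s}=\frac1{\Gamma(-2s)}\int_0^\infty(e^{-t\lambda}-1+t\lambda)\,t^{-1-2s}\dd t .
\]
Applying this formula to $\chi w_0$, which vanishes near $x_0$, we get
\[
 \calL^{2s}w(x_0)=\calL^{2s}w_0(x_0)-\int_\Omega k_{2s}(x_0,y)\chi(y)w_0(y)\dd y .
\]
The kernel is not integrable near $x_0$, so we can choose $\chi$ with $\calL^{2s}w(x_0)<0$.

For $\Lambda>0$ let $u=\Lambda w$ and $z=\Ls u$. The function $z$ lies in the domain of every power of $\calL$, so it is bounded and smooth in $\Omega$. Moreover $z(x_0)>0$, because $x_0$ is the maximum point of $u$. Hence
\[
 q=\sigma z+\nu_+\mathbf 1_{\{z>0\}}-\nu_-\mathbf 1_{\{z<0\}}\in\partial\Phi(z)
\]
is smooth near $x_0$, and $Bq(x_0)=\sigma\Lambda\calL^{2s}w(x_0)+C_0$, with $C_0$ independent of $\Lambda$. If $\sigma>0$, this is negative for large $\Lambda$. Taking $m$ slightly below $u(x_0)$ then contradicts Lemma~\ref{le:test}.
\end{proof}

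We close with the consequences for the problem of \cite{OS}.

\begin{corollary}[the sparse control problem]
Let $s\in(0,1)$, $\sigma,\nu>0$, $\mathsf a<0<\mathsf b$ and $\ud\in L^\infty(\Omega)$.
\begin{enumerate}
\item[(a)] The optimal state for the cost \eqref{eq:OS} satisfies $\|\bar u\|_\infty\le3000(1-s)^{-1}\|\ud\|_\infty$.
\item[(b)] If $s\le1/2$ and the control constraints are dropped, then $\|\bar u\|_\infty\le\|\ud\|_\infty$.
\item[(c)] Let $\calL=-\Delta$, and suppose that $s>1/2$ or that at least one constraint is kept. Then there are $\gamma>0$ and a bounded desired state such that, with the parameters $(\gamma\sigma,\gamma\nu)$, we have $\|\bar u\|_\infty>\|\ud\|_\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is a case of Theorem~\ref{th:free}. Parts (b) and (c) follow from Theorem~\ref{th:char}.
\end{proof}

\end{document}
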